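# Soundness and Completeness of *D*-Separation by Two-Coloring

Claude

*Autonomous unpublished manuscript*

Geiger, Verma, and Pearl proved that *D*-separation identifies exactly the independencies implied by a Bayesian network with deterministic nodes. This article gives a short proof of their theorem, including its axiomatic form. A separation is certified by coloring the unobserved chance nodes red and blue. Soundness follows by collecting the two color classes one node at a time. Completeness follows by choosing the colors at random: an independence in the resulting distribution splices the all-red and all-blue outcomes into a certificate. One distribution serves all statements with a given conditioning set, and no subnetwork has to be extracted. The relational, binary, and correlational versions of the theorem and a linear time algorithm are also recovered.

## 1. INTRODUCTION

A Bayesian network is specified by one independence judgment per variable, but its usefulness in inference comes from the many further independencies that these judgments imply. A rule for reading independencies from the graph should therefore be *sound*, reporting only true consequences of the judgments, and *complete*, missing none. Verma and Pearl [18] and Geiger and Pearl [9] established these properties for *d*-separation. Geiger, Verma, and Pearl [10] extended them to *D*-separation, which also accounts for variables that are functions of their parents.

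The soundness proof in [10] deletes the last variable, distinguishes its possible positions in a statement, and appeals to a weak transitivity property of separation. The completeness proof builds a parity distribution on a subnetwork made of an active trail, paths descending from it to the observed nodes, and paths supplying its deterministic nodes with randomness. Five rerouting arguments are needed to keep these pieces apart.

We replace both arguments by a single device, a coloring of the sources of randomness. Colors accumulate by union, so paths may meet freely and nothing cancels. Deterministic nodes are simply the nodes that contribute no color of their own.

Sections 2 and 3 give the definitions and state the result. Section 4 contains the entire proof and compares it with earlier ones. Section 5 treats binary and normal variables, and Section 6 derives the algorithm.

## 2. DEPENDENCY MODELS

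We use the terminology of [10]. Throughout, $U$ is a nonempty finite set of variables. Juxtaposition denotes union, and $v$ also stands for $\{v\}$.

**Definition.** A *statement* is a triplet $I(X,Z,Y)$ of disjoint subsets of $U$. A *graphoid* (elsewhere called a semi-graphoid) is a set of statements closed under four axioms:

$$
\begin{array}{ll}
\textit{Symmetry} & I(X,Z,Y)\Rightarrow I(Y,Z,X)\\
\textit{Decomposition} & I(X,Z,YW)\Rightarrow I(X,Z,Y)\\
\textit{Weak union} & I(X,Z,YW)\Rightarrow I(X,ZW,Y)\\
\textit{Contraction} & I(X,Z,Y)\text{ and }I(X,ZY,W)\Rightarrow I(X,Z,YW).
\end{array}
$$

**Definition.** A discrete distribution $P$ *satisfies* $I(X,Z,Y)$ if, for all values $x,y,z$ of the three sets,

$$P(x,y,z)\,P(z)=P(x,z)\,P(y,z). \tag{1}$$

**Definition.** A *relation* is a set of tuples indexed by $U$. It *satisfies* $I(X,Z,Y)$ if, whenever two of its tuples agree on $Z$, it contains a tuple that agrees with the first on $XZ$ and with the second on $Y$.

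By Eq. (1), every statement satisfied by $P$ is satisfied by its *support*, the relation formed by the tuples of positive probability. The only outside fact we use is the elementary one that the statements satisfied by a distribution, or by a relation, form a graphoid [3,6,14].

## 3. SOUNDNESS AND COMPLETENESS OF *D*-SEPARATION

**Definition** [10]. Order $U$ linearly, and let $U(v)$ be the set of predecessors of $v$. An *enhanced basis* $L$ assigns to each $v$ a set of *parents* $\pi(v)\subseteq U(v)$ and one of the statements

$$I\big(v,\pi(v),U(v)-\pi(v)\big)\qquad\text{or}\qquad I\big(v,\pi(v),U-\pi(v)-v\big).$$

In the first case $v$ is a *chance* node, and in the second it is *deterministic*. The directed acyclic graph $D$ *generated* by $L$ has a link $u\to v$ for each $u\in\pi(v)$. The smallest graphoid containing $L$ is denoted $cl(L)$.

**Definition** [10]. A node is *determined* by $Z$ if it lies in $Z$, or if it is deterministic and each of its parents (if any) is determined by $Z$.

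**Definition** [10]. A *trail* is a walk along the links of $D$, in either direction. An occurrence of a node on a trail is *head-to-head* if it lies between two links that point to it. It is *tail-to-tail* if no adjacent link of the trail points to it; this may happen at an end. A trail is *active* given $Z$ if

1. each head-to-head occurrence is in $Z$ or has a descendant in $Z$,
2. all other occurrences are outside $Z$, and
3. no tail-to-tail occurrence is determined by $Z$.

The set $Z$ *D-separates* $X$ from $Y$ if no active trail joins $X$ to $Y$. The set of statements $I(X,Z,Y)$ with this property is denoted $M_D$.

We allow trails to repeat nodes. The proof of Lemma 4 shows that forbidding repetitions gives the same $M_D$.

The result to be proved has three parts, which are Theorems 7, 8, and 10 of [10], the last combined with Corollary 12 there. In each, $L$ is an arbitrary enhanced basis and $D$ is the graph it generates.

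**Theorem 1 (soundness).** Every graphoid that contains $L$ contains $M_D$.

**Theorem 2 (closure).** $M_D=cl(L)$.

**Theorem 3 (completeness).** If a statement holds in every distribution that satisfies $L$, or in every relation that satisfies $L$, then it belongs to $M_D$.

Together they say that graphical separation, axiomatic derivability, probabilistic consequence, and relational consequence coincide.

## 4. COLORED NETWORKS

Fix $Z$, and let $K\supseteq Z$ be the set of nodes determined by $Z$.

**Definition.** A *source* is a chance node outside $Z$. For a node $v$, let $S(v)$ be the set of sources having a directed path to $v$, possibly of length zero, on which no node before $v$ lies in $Z$. Equivalently,

$$S(v)=\bigcup_{u\in\pi(v)-Z}S(u),\quad\text{with $v$ added if $v$ is a source.} \tag{2}$$

For $v\notin Z$, Eq. (2) says that $S(v)$ is empty iff $v$ is deterministic and $S(u)$ is empty for every parent $u\notin Z$. This is the recursion that defines $K$. Hence,

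$$\text{for } v\notin Z,\qquad S(v)=\emptyset\iff v\in K. \tag{3}$$

**Definition.** A *coloring* makes each source red or blue. A node $v$ *sees* the colors of the sources in $S(v)$. A coloring *splits* $(X,Z,Y)$ if no node of $X$ sees blue, no node of $Y$ sees red, and no node of $Z$ sees both colors.

By Eq. (2), a node outside $Z$ passes every color it sees to its children. For example, let $\alpha\to\beta\leftarrow\delta$ and $\beta\to\gamma$, where $\alpha$ and $\delta$ are chance nodes. Making $\alpha$ red and $\delta$ blue splits $(\alpha,\emptyset,\delta)$. No coloring splits $(\alpha,\gamma,\delta)$, because $\gamma$ would see both colors.

**Definition.** A *chain* is a sequence $w_0,c_0,w_1,c_1,\ldots,c_k,w_{k+1}$, with $k\ge0$, such that $w_0\in X$, $\;w_1,\ldots,w_k\in Z$, $\;w_{k+1}\in Y$, and $c_i\in S(w_i)\cap S(w_{i+1})$ for every $i$.

All reasoning about trails is confined to the following lemma.

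**Lemma 4.** For disjoint $X,Z,Y$, these conditions are equivalent:

(a) $Z$ *D*-separates $X$ from $Y$.

(b) There is no chain.

(c) Some coloring splits $(X,Z,Y)$.

*Proof.* (a) ⇒ (b). Call a trail *open* if its head-to-head occurrences are in $Z$ or have descendants in $Z$, and its other occurrences are outside $K$. An open trail is active. Given a chain, join the directed paths from each $c_i$ to $w_i$ and to $w_{i+1}$. The head-to-head occurrences of the resulting trail are $w_1,\ldots,w_k$, and the others are outside $K$ by Eq. (3). So the trail is open, and (a) fails.

Moreover, a shortest open trail with these ends repeats no node. If $v$ occurred twice, we could cut out the loop between the two occurrences, and only the merged occurrence would need checking. If it is not head-to-head, then one of the original two was not, so $v\notin K$. If it is head-to-head, follow the loop from its start for as long as the links point forward. By acyclicity we stop inside the loop, at a head-to-head occurrence of $v$ or of a descendant of $v$. In both cases the shorter trail is open.

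(b) ⇒ (c). Color a source red if it ends a sequence $w_0,c_0,\ldots,w_i,c_i$ that obeys the rules for a chain up to that point. Color the other sources blue. Taking $i=0$ shows that no node of $X$ sees blue. If $z\in Z$ sees red, the sequence extends through $z$ to every member of $S(z)$, so $z$ does not see blue. A node of $Y$ that saw red would complete a chain.

(c) ⇒ (a). Suppose that an active trail joins $X$ to $Y$. Each of its links lies in a maximal directed stretch $t\to\cdots\to h$ of the trail. Here $t$ is tail-to-tail, and $h$ is either an end of the trail or head-to-head. In the latter case, prolong the stretch by a shortest directed path from $h$ to $Z$. We obtain a directed path that ends in $XYZ$ and has no earlier node in $Z$, so colors pass along it. Its first node sees at least one color, by Eq. (3), and its last node sees at most one. Thus the two ends of every link of the trail see the same single color. The two ends of the trail then do so too, contradicting (c). ■

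**Proof of Theorem 1.** Let $I(X,Z,Y)\in M_D$. We derive this statement from $L$, using symmetry without mention. Decomposition and weak union, applied to the statement of $L$ for $v$, give

$$I(v,W,T)\quad\text{if }\pi(v)\subseteq W\text{ and either $v$ is deterministic or }WT\subseteq U(v), \tag{4}$$

for disjoint $v,W,T$. Take a splitting coloring. Among the nodes outside $K$, let $R$ consist of those that see only red and $B$ of those that see only blue. By Eq. (3), these sets are disjoint. Also, $X-K\subseteq R$ and $Y-K\subseteq B$.

We first derive $I(R_i,K_i,B_i)$ for every $i$, where the subscript denotes intersection with the first $i$ nodes of $U$. The statement $I(\emptyset,\emptyset,\emptyset)$ follows by decomposition from the first statement of $L$. Suppose the claim holds for $i$, and let $v$ be the next node. If $v\notin RKB$, nothing changes. Otherwise $v$ sees at most one color, and by symmetry we may assume that it does not see blue. Then $v\in RK$ and $\pi(v)\subseteq R_iK_i$. By (4) we have $I(v,R_iK_i,B_i)$, and contraction with $I(R_i,K_i,B_i)$ gives

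$$I(R_iv,\,K_i,\,B_i).$$

If $v\in R$, this is the claim for $i+1$. If $v\in K$, the claim follows by weak union.

We now have $I(R,K,B)$. By decomposition,

$$I(X-W,\;W,\;Y-W) \tag{5}$$

holds for $W=K$. To reach $W=Z$, remove the nodes of $K-Z$ from $W$, latest first. The node $v$ being removed is deterministic. Its parents are earlier nodes of $K$, so they lie in $W-v$. By symmetry assume $v\notin Y$. Then (4) gives $I(v,W-v,Y-W)$, and contraction with (5) gives $I((X-W)v,\,W-v,\,Y-W)$. Decomposition yields (5) for $W-v$. When $W=Z$, statement (5) is $I(X,Z,Y)$. ■

**Proof of Theorem 3.** Color the sources by independent fair coins. Give each node outside $Z$, as its value, the set of colors it sees. Give each node in $Z$ the value 1 if it sees both colors and 0 otherwise. Call the resulting distribution $P_Z$.

By Eq. (2), the value of a node is a function of the values of its parents and, if it is a source, of its own coin. That coin is independent of all earlier nodes, and deterministic nodes have no coin. Hence $P_Z$ satisfies $L$, and so does its support.

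Under either hypothesis of the theorem, the support therefore satisfies the given statement $I(X,Z,Y)$. The tuples produced by the all-red and all-blue colorings are both 0 throughout $Z$. So some tuple of the support is 0 throughout $Z$, agrees with the all-red tuple on $X$, and agrees with the all-blue tuple on $Y$. A coloring that produces this tuple splits $(X,Z,Y)$. By Lemma 4, $I(X,Z,Y)\in M_D$. ■

**Proof of Theorem 2.** Theorem 1 gives $M_D\subseteq cl(L)$. Since distributions obey the graphoid axioms, a statement in $cl(L)$ holds in every distribution that satisfies $L$. By Theorem 3, it lies in $M_D$. ■

Several ingredients have precedents. Descriptions of *d*-separation by a partition or by disconnectedness are given by Lauritzen et al. [12], Darwiche [2], Henson, Lal, and Pusey [11], and De Lara, Chancelier, and Heymann [4]. Lemma 4 is a description of this kind that accommodates deterministic nodes, and its loop-cutting step is standard. The sets $S(v)$ and the chains correspond to the unblocked ancestors and repair sequences that Zhang et al. [19] use in a nonprobabilistic characterization of *d*-separation. Garrabrant et al. [8] characterize independence by disjoint sets of sources of randomness, and they illustrate how conditioning ties sources together with the event that two coins agree.

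The first induction in the proof of Theorem 1 is a form of the node-by-node arguments of [12] and Shachter [16], with two color classes taking the place of the moral graph. The second replaces Lemma 6 of [10] and the graph transformation that [16] applies to deterministic nodes. Direct diagrammatic proofs of soundness for *d*-separation appear in [5,7]. They work from a factorization, whereas Theorem 1 concerns arbitrary graphoids.

The main simplification is the proof of Theorem 3, and we know of no earlier use of $P_Z$ for this purpose. Splicing two tuples is familiar from completeness proofs for data base dependencies [1]. The network constructions in [9,10,19], however, first select a suitably clean connecting path and then design a model around it. Meek's genericity theorem [13] likewise needs a dependent example as its starting point. The distribution $P_Z$ is defined on the whole network without reference to $X$ or $Y$, and no probability has to be computed. Our proof also needs neither weak transitivity nor the fact, used in [10], that $M_D$ is a graphoid. The latter is now a consequence of Theorem 2.

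## 5. BINARY AND NORMAL VARIABLES

Theorems 1–3 are now proved. It is further observed in [10] that completeness persists for binary variables and for correlational models. We obtain both refinements from one chain.

Suppose $I(X,Z,Y)\notin M_D$. By Lemma 4 there is a chain; choose a shortest one. Then, for $0\le i\le k+1$ and $0\le j\le k$,

$$c_j\in S(w_i)\iff j\in\{i-1,i\}, \tag{6}$$

since any other incidence would let us delete the terms between $c_j$ and $w_i$. In particular, the $c_j$ are distinct, and so are the $w_i$. Put $Z'=Z-\{w_1,\ldots,w_k\}$. By decomposition, it suffices to satisfy $L$ while violating $I(w_0,Z,w_{k+1})$.

**Corollary 5 (completeness, binary variables).** A statement that holds in every distribution on $\{0,1\}^U$ satisfying $L$ belongs to $M_D$.

*Proof.* Toss independent fair bits $b_0,\ldots,b_k$. Set the nodes of $Z'$ to 0. Let every other node $v$ be the disjunction of the $b_j$ with $c_j\in S(v)$, an empty disjunction being 0. As before, Eq. (2) shows that $L$ holds. By Eq. (6), $w_0=b_0$, $\;w_{k+1}=b_k$, and $w_i=b_{i-1}\vee b_i$ for $1\le i\le k$. Hence,

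$$P(w_0=s,\;w_{k+1}=t,\;w_1=\cdots=w_k=1)=2^{-k-1}(F^k)_{st},\qquad F=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

This matrix is nonsingular, whereas $I(w_0,Z,w_{k+1})$ would give it rank one. ■

The same distribution serves for any prescribed domains with at least two values each.

For real variables with finite nonzero variances, $I(X,Z,Y)$ holds in the *correlational* sense if the partial correlation of $x$ and $y$ given $Z$ vanishes for all $x\in X$ and $y\in Y$. The next result is Corollary 11 of [10].

**Corollary 6 (completeness, correlational models).** Suppose that all nodes are chance nodes. A statement that holds in every correlational model satisfying $L$ belongs to $M_D$.

*Proof.* Take independent centered normal variables $e_v$, of variance 1 for $v\in\{c_0,\ldots,c_k\}$ and of variance $\varepsilon$ otherwise. Put

$$v=e_v\quad(v\in Z'),\qquad\quad v=e_v+\sum_{u\in\pi(v)-Z}u\quad(v\notin Z').$$

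For $\varepsilon>0$ this model satisfies $L$, because the residual of $v$ given its parents is $e_v$. The nodes of $Z'$ are independent of all the others and can be ignored.

At $\varepsilon=0$, write the variables as vectors in the orthonormal basis $e_{c_0},\ldots,e_{c_k}$. Coordinate $j$ of $w_i$ counts the paths witnessing $c_j\in S(w_i)$. By Eq. (6), it is nonzero exactly when $j\in\{i-1,i\}$. Thus $w_1,\ldots,w_k$ are linearly independent, and their orthogonal complement is spanned by a unit vector $q$ with no zero coordinate. The partial covariance of $w_0$ and $w_{k+1}$ given $w_1,\ldots,w_k$ is therefore $\langle w_0,q\rangle\langle w_{k+1},q\rangle\ne0$. It is continuous at $\varepsilon=0$, since the covariance matrix of $w_1,\ldots,w_k$ is invertible there. So it remains nonzero for small $\varepsilon>0$. ■

## 6. A LINEAR TIME ALGORITHM

The red sources in the proof of Lemma 4 can be found by propagating two marks. The resulting procedure solves the problem of Algorithm 2 in [10] and is essentially Shachter's Bayes-Ball [17]. It is included because its correctness now follows at once.

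**Algorithm 1**

*Input:* The graph $D$, its deterministic nodes, and disjoint sets $X$ and $Z$.

*Output:* The nodes outside $XZ$ that never receive the mark *down*.

(i) Mark each node of $X$ *up*. Apply (ii) and (iii) until no new mark appears.

(ii) When $v$ is first marked *up*, mark its parents outside $Z$ *up*. If $v$ is a source, also mark it *down*.

(iii) When $v$ is first marked *down*, mark it *up* if $v\in Z$, and mark its children *down* otherwise.

**Theorem 7.** Algorithm 1 returns $\{y: I(X,Z,y)\in M_D\}$ in time linear in the number of nodes and links.

*Proof.* Starting at a node $w$ of $XZ$, step (ii) reaches exactly the sources in $S(w)$. Starting at a source $c$, step (iii) carries the mark *down* to exactly the nodes $v$ with $c\in S(v)$, and it restarts step (ii) at those in $Z$. Hence a node $y\notin XZ$ is marked *down* iff some chain leads from $X$ to $y$, and Lemma 4 applies. Each node is processed at most twice, and each link is examined at most once in each direction. ■

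As in [10], the procedure also identifies the probability tables that a query may require, a problem posed by Shachter [15]. One attaches a new chance parent to each chance node to represent its table, and keeps the tables whose representatives are marked *down*.
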